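\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gau}{\textsc{Gaussianize}}
\newcommand{\Mul}{\textsc{Multiplier}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Sampling Error as Privacy Noise:\\ Private $k$-clique and Vector Estimation from Bounded Unbiased Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On large networks, $k$-clique counts are estimated by sampling, and the sampler is itself built from the sensitive graph.
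The standard ways of making such an estimate differentially private treat its error as additional sensitivity.
This multiplies the error by $1/\eps$, or the number of samples by $1/\eps^2$.
Nguyen, Mishra and Vullikanti observed a loss of accuracy with approximate counts, and asked for a better kind of approximation.

We show that bounded unbiased sampling avoids the loss.
Consider any distribution on $\R^d$ with mean $\mu$, covariance at most $\lambda I$, and support within distance $B$ of $\mu$.
From $b$ independent samples, our algorithm outputs a vector whose law is within total variation distance $\delta$ of $\Nor(\mu,\sigma^2I)$, provided that
\[
\sigma^2\ge(1+\eta)\frac{\lambda}{b}+\frac{B^2}{\eta^3b^2}\,\mathrm{polylog}(bd/\delta)
\]
for some $\eta\in(0,1]$, and that $b$ is at least of order $\eta^{-2}\log(bd/\delta)$.
It runs in nearly linear time for fixed $\eta$.
The Gaussian mechanism can therefore be run on samples, with the sampling error counting toward the noise that privacy requires.
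The resulting error is optimal up to logarithmic factors among private algorithms that see only the samples, when $4\lambda\le B^2\le\lambda\max(b,d)$, $\eps<1$ and $\delta\le\eps/100$.
For $k$-cliques, Tur\'an-shadow samples can replace the exact count in a private additive-noise mechanism, with the same $\eps$ and a small increase in $\delta$.
When that mechanism's noise is at most half the count, our sample bound for a given relative sampling error does not depend on $\eps$.
\end{abstract}

\section{Introduction}

Counts of $k$-cliques are a basic tool for describing networks and finding their cohesive parts.
On large graphs they are computed by sampling, for instance with the Tur\'an shadow \cite{js17,js20}.
When the edges are sensitive, the counts should be released with differential privacy (DP) \cite{dr14}.
Smooth sensitivity \cite{nrs07} and ladder functions \cite{zhang15} give accurate private mechanisms, but both add their noise to the \emph{exact} count.

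Nguyen, Mishra and Vullikanti \cite{nmv26} recently showed how to compute the noise scale for $k$-cliques by sampling.
Their mechanism \textsc{FastCliqueDP} still needs the exact count.
Its variant \textsc{FastApproxCliqueDP} uses an approximate count, and they report that it is noticeably less accurate.
They conclude that the type of approximation matters, and leave open which type is suitable.
The difficulty is not specific to cliques.
The general transformations of \cite{bgmz23,tetek22}, like the framework used in \cite{nmv26}, hide the approximation error under noise that is $1/\eps$ times larger.

The error of a sample mean already looks like Gaussian noise, so one might hope to use it for privacy.
The central limit theorem does not justify this.
The variance and higher cumulants of the error depend on the sampler, and the samplers built from two neighboring graphs may be unrelated.
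Moreover, normal approximation with $b$ samples has error of order $b^{-1/2}$ even in one dimension, while DP requires a negligible $\delta$.
We show that a small random reweighting of the samples removes the dependence on the sampler.

\begin{table}[h]
\centering
\small
\caption{Samples needed for noise $O(\sigma)$ per coordinate, when $\sigma$ is at least the noise scale of the Gaussian mechanism for the exact statistic. The sampler has covariance $\Sigma\preceq\lambda I$ and radius $B\ge\sigma$. The second and third rows specialize the cited results to such samplers.}
\label{tab:samples}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}ll@{}}
\toprule
Method & Number of samples\\
\midrule
Sample mean, variance $\le\sigma^2$ in every direction, no privacy & $\lambda/\sigma^2$\\
Error treated as sensitivity, $d=1$ \cite{bgmz23,tetek22} & $\Ot\big(\lambda/(\eps\sigma)^2+B/(\eps\sigma)\big)$\\
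Rejection sampling \cite{ccdr26} & $\Ot\big(\mathrm{tr}(\Sigma)/\sigma^2+B/\sigma\big)$\\
\Gau\ (Theorem~\ref{thm:main}) & $(1+\eta)\lambda/\sigma^2+\Ot\big(B/(\eta^2\sigma)\big)$\\
Lower bound (under the assumptions of Theorem~\ref{thm:lower}) & $\Omega(\lambda/\sigma^2)+\tilde\Omega\big(\min(B,\sqrt{\lambda d})/\sigma\big)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Our contributions.}\\
(1) We give an algorithm, \Gau, that turns independent samples from any bounded distribution into a Gaussian centered at its mean, up to total variation distance $\delta$ (Theorem~\ref{thm:main}).
The leading term of its sample complexity is within a factor $1+\eta$ of that of the sample mean, and $\delta$ enters only through logarithms in the other term (Table~\ref{tab:samples}).
The cost depends on the largest eigenvalue of the covariance, where rejection sampling pays for the trace.
For an isotropic sampler with $\lambda=\sigma=1$ and $B=\sqrt d$, this is $\Ot(\sqrt d)$ samples in place of $\Ot(d)$.

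\noindent
(2) Any private algorithm that adds Gaussian noise to exact statistics can then be run on bounded unbiased samples, with the same $\eps$ and almost the same output distribution (Theorem~\ref{thm:privacy}).
The sampler may depend on the graph arbitrarily.
For the Gaussian mechanism, the final variance is the \emph{maximum} of the privacy variance and the sampling bound in the abstract (Corollary~\ref{cor:gauss}).

\noindent
(3) We prove that this error is optimal up to logarithmic factors among algorithms that see only the samples, for $4\lambda\le B^2\le\lambda\max(b,d)$, $\eps<1$ and $\delta\le\eps/100$ (Theorem~\ref{thm:lower}).

\noindent
(4) We answer the question of \cite{nmv26} for $k$-cliques.
Tur\'an-shadow samples can replace the exact count in a private additive-noise mechanism.
If the mechanism's noise is at most half the count, the sampling error is added to it without a factor $1/\eps$ (Theorem~\ref{thm:count}).
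We also handle vectors of clique statistics, such as all per-vertex counts (Corollary~\ref{cor:vector}).

\smallskip
Our results concern the statistic to which noise is added.
We do not speed up the computation of the noise scale, and we report no experiments.

\section{Related work}

Approximate smooth sensitivity was developed for triangles in \cite{nhsv23} and for $k$-cliques in \cite{nmv26}.
Blocki, Grigorescu, Mukherjee and Zhou \cite{bgmz23} privatize a tunable approximation of a low-sensitivity function by running it at accuracy about $\eps\alpha/\log(1/\delta)$ in place of $\alpha$.
They ask which conditions suffice for such a reduction and whether its overhead is needed.
T\v{e}tek \cite{tetek22} obtains pure DP from accuracy $\Theta(\eps\alpha)$ when the error is concentrated.
Neither result assumes unbiasedness, so both apply more widely than ours.
Privacy amplification by subsampling requires control over how the sampler uses each record, and data-dependent sampling can weaken privacy \cite{bdgms22}.

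Approximations whose distribution reveals only the exact answer were introduced in secure computation \cite{fimnsw06,woodruff11}.
For a single coin, Bernoulli factories \cite{np05} and Huber's estimator \cite{huber17} give exact control of the output distribution.
The closest result to ours is due to Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr26}, who sample Gaussian tilts to high accuracy from light-tailed stochastic gradients.
For a linear potential, their Theorem~3.2 simulates $\Nor(\mu,\sigma^2I)$ once $\sigma$ exceeds the Euclidean norm of the error of a batch mean, up to logarithms.
These tools can already remove the dependence on $\eps$ for one count.
What is new here is the dependence on the operator norm, the leading constant $1+\eta$, and the matching lower bound.

Our construction uses three known ingredients.
The first is the Poisson product estimator of an exponential \cite{wagner87}, which also underlies \cite{ccdr26}.
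The second is Gaussian deconvolution by a nearly nonnegative signed kernel, used by Lou, Bresler and Pananjady \cite{lbp24} to convert between known location families.
The third is the subtraction of the sampling covariance from the injected noise, which gives a second-order correction in stochastic gradient Langevin dynamics \cite{vzt16,dnr23}.
Our combination corrects all orders for an unknown distribution.
Our lower bound uses a tracing argument in the style of \cite{buv14,dssuv15}; see \cite{bfgm24} for a related lower bound on sublinear-time private algorithms.

\section{Preliminaries}

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$n,\ f,\ w$ & Number of vertices, number of $k$-cliques, Tur\'an-shadow weight\\
$\mu,\ \lambda,\ B$ & Mean, covariance bound and radius of a sampler on $\R^d$\\
$b,\ L$ & Number of samples, and $\ln(2bd/\delta)$\\
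$\varphi_a$ & Density of $\Nor(0,a)$\\
$Z$ & A fresh standard Gaussian variable or vector\\
$\|\cdot\|$ & Euclidean norm, operator norm, or total absolute mass of a signed measure\\
\hline
\end{tabular}
\caption{Notation.}
\end{table}

Two distributions are \emph{$\delta$-close} if their total variation distance is at most $\delta$.
The notation $\Ot$ hides polylogarithmic factors in $b$, $d$ and $1/\delta$, and for graphs also in $n^k$.
We assume real arithmetic and exact sampling from standard one-dimensional distributions.
As in \cite{nmv26}, the running time is not part of the output.

\textbf{Differential privacy.}
Graphs $G\sim G'$ are neighbors if they differ in one edge.
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(G)\in S]\le e^\eps\Pr[M(G')\in S]+\delta$ for all neighbors and all events $S$.
Suppose $\|F(G)-F(G')\|\le\Delta$ for all neighbors, and $\eps<1$.
Then the Gaussian mechanism $F(G)+\sigma Z$ is $(\eps,\delta)$-DP for $\sigma^2\ge2\Delta^2\ln(1.25/\delta)/\eps^2$ \cite{dr14}.
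Our general results hold for any neighbor relation.

\begin{definition}
A \emph{$(\lambda,B)$-sampler for $\mu$} is a distribution of a vector $X\in\R^d$ with $\E X=\mu$, $\mathrm{Cov}(X)\preceq\lambda I$, and $\|X-\mu\|\le B$ almost surely.
Each call returns an independent copy of $X$.
\end{definition}

\textbf{Problem Statement (Private estimation from a sampler).}
For each graph $G$ we have a sampler for $F(G)$, with no assumed relation between the samplers of different graphs.
Release $F(G)$ privately and accurately using few samples.

We use the matrix Chernoff bound \cite[Section 5.1]{tropp15} and the vector Hoeffding bound \cite[Theorem 3.5]{pinelis94} in the following forms.

\begin{theorem}\label{thm:conc}
Let $\beta,\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$.
With probability at least $1-\beta$, $\|A\|\le(1+\gamma)\|\E A\|+(R/\gamma)\ln(d/\beta)$.
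\item[(b)] Let $\bar X$ be the mean of $b$ draws from a $(\lambda,B)$-sampler for $\mu$.
With probability at least $1-\beta$, $\|\bar X-\mu\|^2\le2B^2\ln(2/\beta)/b$.
\end{enumerate}
\end{theorem}

Part (a) is the bound $\Pr[\|A\|\ge t]\le d\exp\big(-\theta t+(e^{\theta R}-1)\|\E A\|/R\big)$ at $\theta=\gamma/R$.

\section{Approach}

Draw a Poisson number of samples $X_j$, with mean $b$, and put $v_j=X_j/b$.
For a frequency $\xi\in\R^d$, write $u_j=\ip{\xi}{v_j}$. Then
\[
\E\prod_j(1+iu_j)=e^{i\ip{\xi}{\mu}}
\]
for every sampler with mean $\mu$.
An output whose characteristic function, given the samples, is $e^{-\sigma^2\|\xi\|^2/2}\prod_j(1+iu_j)$ would therefore have law exactly $\Nor(\mu,\sigma^2I)$.

The factor $1+iu$ is not a characteristic function.
However, $(1+iu)e^{-au^2/2}$ is the Fourier transform of
\[
p(s)=(1+s/a)\,\varphi_a(s),
\]
which is negative only for $s<-a$.
So we can multiply each $v_j$ by a scalar drawn approximately from $p$, and add Gaussian noise of covariance $\sigma^2I-a\sum_jv_jv_j^\top$.
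Each sample uses up noise only in its own direction, which is why the cost is an operator norm.

This version loses a factor $a\approx\log(b/\delta)$.
To remove the loss, we use the fact that $p$ is pointwise close to the density of $\Nor(1,a-1)$, except far in the tails.
Most multipliers can then be treated as Gaussian, and their fluctuation can be merged into the final noise.
Such a sample keeps multiplier $1$ and uses up only $v_jv_j^\top$.
Finally, a stopping time handles the rare event that the samples need more noise than is available.

\subsection{Algorithm \Mul\ for reweighting one sample}

Each sample receives a \emph{multiplier} $s$ and a \emph{charge} $c$.

\begin{definition}
A \emph{corrector} is a finite signed measure $\nu$ on pairs $(s,c)\in\R\times\{1,a\}$ such that
\begin{equation}\label{eq:corrector}
\int e^{isu+cu^2/2}\,d\nu(s,c)=1+iu\qquad\text{for all }u\in\R.
\end{equation}
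\end{definition}

Taking $u=0$ shows that a corrector has total mass $1$.
For $\gamma\in(0,1]$ and $\ell\ge1$, set
\[
a=9\ell^6/\gamma^2,\qquad q=\gamma/a=3\ell^3/a^{3/2},\qquad g(s)=\varphi_{a-1}(s-1).
\]
Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

\begin{algorithm}[H]
\caption{\Mul\\ \textbf{Input:} $\gamma,\ell$\qquad\textbf{Output:} A pair $(s,c)$}
\begin{algorithmic}[1]
\STATE Draw $s\sim\Nor(0,a)$. With probability $(1-\mathrm{clip}(s/a))/2$, replace $s$ by $-s$.
\STATE If $|s|\le\ell\sqrt a$, then with probability $(1-q)g(s)/p(s)$, \textbf{return} $(1,1)$.
\STATE \textbf{Return} $(s,a)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mult}
\Mul\ is well defined. Let $\pi$ be its output law and $\zeta=3e^{-\ell^2/5}$.
There is a corrector $\nu$ with $\|\pi-\nu\|\le\zeta$.
Moreover, $\E_\pi[c]\le1+\gamma+a\zeta$.
\end{lemma}

\begin{proof}
\textbf{Step 2 uses a valid probability.}
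Let $|s|\le\ell\sqrt a$ and $x=s/a$, so that $|x|\le\ell/\sqrt a\le1/3$.
Expanding the two densities gives
\[
\ln\frac{p(s)}{g(s)}
=\Big[\ln(1+x)-x+\frac{x^2}{2}\Big]+\frac{x^2/2-x}{a-1}
+\frac12\Big[\frac1{a-1}-\ln\Big(1+\frac1{a-1}\Big)\Big].
\]
The three terms are at least $-|x|^3$, $-2|x|/a$ and $0$, respectively.
Their sum is at least $-3\ell^3/a^{3/2}=-q$.
Hence $p(s)\ge(1-q)g(s)$.

\textbf{The corrector.}
Let $\nu$ have an atom of mass $1-q$ at $(1,1)$, and signed density $p-(1-q)g$ on the line $c=a$.
Since $p=\varphi_a-\varphi_a'$, the Fourier transforms of $p$ and $g$ are $(1+iu)e^{-au^2/2}$ and $e^{iu-(a-1)u^2/2}$.
The left side of \eqref{eq:corrector} is thus
\[
(1-q)e^{iu+u^2/2}+(1+iu)-(1-q)e^{iu+u^2/2}=1+iu.
\]

\textbf{Distance and mean charge.}
After Step 1, $s$ has density $(1+\mathrm{clip}(s/a))\varphi_a(s)$.
This equals $p(s)$ outside the tail $\mathcal T=\{|s|>\ell\sqrt a\}$, and differs from it by at most $|s/a|\varphi_a(s)$ on $\mathcal T$.
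So $\pi$ and $\nu$ agree on $(\R\setminus\mathcal T)\times\{a\}$, and their atoms differ by $(1-q)\int_{\mathcal T}g$.
As $a\ge9$, we have $\int_{\mathcal T}g\le\Pr[|Z|>2\ell/3]\le e^{-2\ell^2/9}$. Therefore
\[
\|\pi-\nu\|\le2\int_{\mathcal T}g+\int_{\mathcal T}\frac{|s|}{a}\varphi_a(s)\,ds
\le2e^{-2\ell^2/9}+e^{-\ell^2/2}\le\zeta.
\]
Finally, $\pi(c=a)\le q+\int_{\mathcal T}g\le q+\zeta$, so $\E_\pi[c]\le1+a(q+\zeta)=1+\gamma+a\zeta$.
\end{proof}

\subsection{Algorithm \Gau\ for simulating a Gaussian}

The algorithm first spends a few samples on a rough center, so that its cost depends on the covariance rather than the uncentered second moment.

\begin{algorithm}[H]
\caption{\Gau\\ \textbf{Input:} A sampler, and $b,\sigma,\eta,\delta$\qquad\textbf{Output:} An approximate draw from $\Nor(\mu,\sigma^2I)$}
\begin{algorithmic}[1]
\STATE $\gamma:=\eta/20$, \ $\ell:=\sqrt{50L}$, \ $b_0:=\lceil\gamma b\rceil$, \ $b_1:=(1-3\gamma)b$
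\STATE $x_0:=$ the mean of $b_0$ samples
\STATE Draw $N\sim\mathrm{Poisson}(b_1)$. If $N>b-b_0$, \textbf{return} $x_0$.
\FOR{$j=1,\ldots,N$}
\STATE Draw a sample $X_j$, and set $v_j:=(X_j-x_0)/b_1$
\STATE $(s_j,c_j):=\Mul(\gamma,\ell)$
\ENDFOR
\STATE Let $A=\sum_jc_jv_jv_j^\top$, and let $Q$ be the Taylor polynomial of $\sqrt{1-x}$ at $0$ of degree $\lceil10L/\gamma\rceil$
\STATE \textbf{Return} $x_0+\sum_js_jv_j+\sigma\,Q(A/\sigma^2)Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $\eta\in(0,1]$, $\delta\in(0,1/2)$, $\sigma>0$ and $L=\ln(2bd/\delta)$. Suppose that
\begin{equation}\label{eq:cond}
b\ge\frac{CL}{\eta^2}
\qquad\text{and}\qquad
\sigma^2\ge(1+\eta)\frac{\lambda}{b}+\frac{CL^4B^2}{\eta^3b^2}.
\end{equation}
Then, for every $(\lambda,B)$-sampler for $\mu$, the output of \Gau\ is $\delta$-close to $\Nor(\mu,\sigma^2I)$.
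The algorithm draws at most $b$ samples.
It uses $O((d+b+z)L/\eta)$ further operations, where $z$ is the total number of nonzero entries in the samples.
\end{theorem}

Applying the theorem with $\eta/2$ and solving for $b$ shows that
\begin{equation}\label{eq:samples}
b=(1+\eta)\frac{\lambda}{\sigma^2}+\Ot\Big(\frac{1+B/\sigma}{\eta^2}\Big)
\end{equation}
samples suffice.
Other positive definite target covariances are obtained by a linear change of variables.

For the proof, rescale so that $\sigma=1$. Fix $x_0$ and write $m=\mu-x_0$.
We first analyze an ideal output that is allowed to use $m$.
Let the triples $(v_j,s_j,c_j)$ arrive at the times $t_j$ of a Poisson process of rate $b_1$ on $[0,1]$, with no cap on their number $N$.
Put $A_t=\sum_{t_j\le t}c_jv_jv_j^\top$.
Let $\tau$ be the first time at which $\|A_t\|>1-\gamma$, or $1$ if there is no such time. Define
\[
Y^*=(1-\tau)m+\sum_{t_j\le\tau}s_jv_j+(I-A_\tau)^{1/2}Z.
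\]

\begin{lemma}\label{lem:exact}
Suppose $a\|v_j\|^2\le\gamma$ almost surely.
Then $Y^*$ is well defined and $(e^{b_1\zeta}-1)$-close to $\Nor(m,I)$.
\end{lemma}

\begin{proof}
One arrival raises $\|A_t\|$ by at most $\gamma$. So $A_\tau\preceq I$, and $Y^*$ is well defined.

\textbf{The identity under the corrector.}
Let $\rho$ be the probability measure proportional to $|\nu|$, and let $r=d\nu/d\rho$.
The function $r$ is bounded and has mean $1$ under $\rho$.
For this part of the proof, draw the pairs $(s_j,c_j)$ from $\rho$.
Fix $\xi\in\R^d$, and put
\[
u_j=\ip{\xi}{v_j},\qquad U_j=r(s_j,c_j)\,e^{is_ju_j+c_ju_j^2/2}.
\]
The $U_j$ are independent, identically distributed and bounded.
By \eqref{eq:corrector}, $\E U_j=\E[1+iu_j]=1+i\ip{\xi}{m}/b_1$.
Their product over a time interval of length $h$ therefore has expectation $\exp(b_1h(\E U_j-1))=e^{ih\ip{\xi}{m}}$.
It follows that
\[
M_t=e^{i(1-t)\ip{\xi}{m}}\prod_{t_j\le t}U_j
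\qquad\text{and}\qquad
R_t=\prod_{t_j\le t}r(s_j,c_j)
\]
are right-continuous martingales on $[0,1]$.
Since $\xi^\top A_\tau\xi=\sum_{t_j\le\tau}c_ju_j^2$, averaging over $Z$ alone gives
\[
R_\tau\,\E_Z\big[e^{i\ip{\xi}{Y^*}}\big]=e^{-\|\xi\|^2/2}M_\tau.
\]
Optional stopping, first for $R_t$ and then for $M_t$, yields
\[
\E\big[R_1e^{i\ip{\xi}{Y^*}}\big]
=\E\big[R_\tau e^{i\ip{\xi}{Y^*}}\big]
=e^{-\|\xi\|^2/2}M_0
=e^{i\ip{\xi}{m}-\|\xi\|^2/2}.
\]
A finite signed measure is determined by its Fourier transform.
Hence the signed measure $S\mapsto\E[R_1\mathbf 1\{Y^*\in S\}]$ is exactly $\Nor(m,I)$.

\textbf{Returning to $\pi$.}
Condition on $N$, the arrival times, the samples and $Z$.
Weighting by $R_1$ integrates the $N$ pairs against $\nu^{\otimes N}$, whereas their true law is $\pi^{\otimes N}$.
Expanding $\nu=\pi+(\nu-\pi)$ gives $\|\nu^{\otimes N}-\pi^{\otimes N}\|\le(1+\zeta)^N-1$.
The expectation of this bound is $e^{b_1\zeta}-1$.
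\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We keep $\sigma=1$. Constants in $O(\cdot)$ do not depend on $C$, which we take large.
The first condition in \eqref{eq:cond} gives $\gamma^{-2}\le b\le e^L$ and $L\ge\ln C$.
Since $a=O(L^3/\gamma^2)$ and $\zeta=3e^{-10L}$, we have $a\zeta\le\gamma$ and $e^{b_1\zeta}-1\le\delta/5$.
Also $\|x_0-\mu\|\le B$, so
\[
a\|v_j\|^2\le R:=\frac{4aB^2}{b_1^2}=O\Big(\frac{L^3B^2}{\gamma^2b^2}\Big)\le\gamma,
\]
where the last step uses the second condition in \eqref{eq:cond}.
Lemma~\ref{lem:exact} applies for every value of $x_0$.
Thus $x_0+Y^*$ is $(\delta/5)$-close to $\Nor(\mu,I)$.

\textbf{The stopping rule is rarely triggered.}
Extend the triples to an infinite independent sequence.
Each of the following events fails with probability at most $\delta/5$.
\begin{enumerate}
\item[(i)] $N\le b-b_0$.
Indeed, $b-b_0\ge b_1+\gamma b$, and the Poisson tail beyond this point is at most $e^{-\gamma^2b/2}$.
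\item[(ii)] $\|m\|^2=O(LB^2/(\gamma b))$, by Theorem~\ref{thm:conc}(b).
\item[(iii)] We have
\[
\Big\|\sum_{j\le b}c_jv_jv_j^\top\Big\|
\le\frac{(1+\gamma)(1+2\gamma)}{(1-3\gamma)^2}\cdot\frac{\lambda+\|m\|^2}{b}+O\Big(\frac{RL}{\gamma}\Big).
\]
This is Theorem~\ref{thm:conc}(a) given $x_0$.
Here $c_j$ is independent of $v_j$, $\E c_j\le1+2\gamma$, and $\E[v_jv_j^\top]=(\mathrm{Cov}(X)+mm^\top)/b_1^2$.
\end{enumerate}
For $\gamma\le1/20$, the first fraction in (iii) is at most $1+12\gamma\le(1-\gamma)(1+\eta)$.
When all three events hold,
\[
\|A_1\|\le(1-\gamma)(1+\eta)\frac{\lambda}{b}+O\Big(\frac{L^4B^2}{\gamma^3b^2}\Big)\le1-\gamma.
\]
In that case $\tau=1$, and $x_0+Y^*$ is the algorithm's output with $(I-A)^{1/2}$ in place of $Q(A)$.

\textbf{The square root.}
The Taylor coefficients of $1-\sqrt{1-x}$ are nonnegative and sum to $1$.
On $[0,1-\gamma]$, the relative error of $Q$ is therefore at most $e^{-10L}/\sqrt\gamma$.
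Comparing the two Gaussians along each eigenvector of $A$ bounds their total variation distance by $O(de^{-10L}/\sqrt\gamma)\le\delta/5$.
The five errors sum to $\delta$.

\textbf{Running time.}
The matrix $A$ is never formed.
A product $Ay=\sum_jc_j\ip{v_j}{y}v_j$ takes $O(d+b+z)$ operations if the terms involving $x_0$ are collected separately.
Evaluating $Q(A)Z$ takes $O(L/\eta)$ such products.
\end{proof}

\subsection{Privacy}

\begin{theorem}\label{thm:privacy}
Let $M$ be an $(\eps,\delta_0)$-DP algorithm that, at most $T$ times, draws a value $F(G)+\sigma Z$ with a fresh $Z$ that it does not otherwise use.
The statistic $F$ and the scale $\sigma$ may depend on $G$ and on earlier steps, and need not be released.
Replace each such draw by a call to \Gau\ on a sampler for $F(G)$, with parameters satisfying \eqref{eq:cond}.
On every $G$, the output of the resulting algorithm $M'$ is $T\delta$-close to $M(G)$.
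In particular, $M'$ is $(\eps,\ \delta_0+(1+e^\eps)T\delta)$-DP.
\end{theorem}

\begin{proof}
Couple the two executions.
While they agree, Theorem~\ref{thm:main} lets us make the next draws equal with probability at least $1-\delta$.
This proves closeness. For $G\sim G'$ and any event $S$,
\[
\Pr[M'(G)\in S]\le e^\eps\Pr[M(G')\in S]+\delta_0+T\delta
\le e^\eps\Pr[M'(G')\in S]+\delta_0+(1+e^\eps)T\delta.\qedhere
\]
\end{proof}

The sampler, the bounds $\lambda$ and $B$, and the sample size $b$ may all be computed from $G$ without privacy.
For example, noisy gradient descent can use data-dependent importance sampling, with bounded unbiased gradients and batches satisfying \eqref{eq:cond}.
Its whole trajectory is then $T\delta$-close to that of the full-batch method.

\begin{corollary}\label{cor:gauss}
Suppose that $\|F(G)-F(G')\|\le\Delta$ for all neighbors, and that every $G$ has a $(\lambda,B)$-sampler for $F(G)$, with $\lambda$ and $B$ public.
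Let $\eps<1$, $b\ge CL/\eta^2$, and
\[
\sigma^2=\max\Big\{\frac{2\Delta^2\ln(1.25/\delta)}{\eps^2},\ \ (1+\eta)\frac{\lambda}{b}+\frac{CL^4B^2}{\eta^3b^2}\Big\}.
\]
Then \Gau\ is $(\eps,5\delta)$-DP, and its output is $\delta$-close to $\Nor(F(G),\sigma^2I)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:privacy} to the Gaussian mechanism, with $T=1$ and $\delta_0=\delta$.
\end{proof}

\textbf{Remark.}
Consider one statistic whose sampler has variance $\lambda$.
Suppose that sampling error dominates the privacy noise and that $b\ge CL^4B^2/(\eta^4\lambda)$.
Then $\sigma^2$ is at most $1+2\eta$ times the variance of the non-private sample mean.

\subsection{Application to $k$-cliques}

The Tur\'an shadow \cite{js17,js20} represents $w$ candidate vertex sets, among which each $k$-clique appears exactly once, and it samples these candidates uniformly.
We count samples drawn after the shadow has been built.
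The direct method of \cite{nmv26} already builds it for its noise scale.
Whenever a required sample size exceeds $w$, we enumerate the candidates and use the exact statistic instead.

\begin{corollary}\label{cor:vector}
Let $F(G)=\sum_K\psi(K)$, where $K$ ranges over the $k$-cliques of $G$, $\psi(K)\in\R^d$ and $\|\psi(K)\|\le1$.
Suppose a bound $\Lambda\ge\|\sum_K\psi(K)\psi(K)^\top\|$ is given; it need not be private.
Then a draw $\delta$-close to $F(G)+\sigma Z$ can be produced from
\[
(1+\eta)\frac{w\Lambda}{\sigma^2}+\Ot\Big(\frac{1+w/\sigma}{\eta^2}\Big)
\]
samples of the shadow.
\end{corollary}

\begin{proof}
Let $X=w\psi(K)$ if the sampled set $K$ is a clique, and $X=0$ otherwise.
Then $\E X=F(G)$, $\E[XX^\top]=w\sum_K\psi(K)\psi(K)^\top$ and $\|X\|\le w$.
This is a $(w\Lambda,2w)$-sampler, so \eqref{eq:samples} applies.
\end{proof}

\textbf{Per-vertex counts.}
Take $\psi(K)=\mathbf 1_K/\sqrt k$.
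By row sums, $\Lambda$ can be the largest number $f_{\max}$ of $k$-cliques at one vertex.
All $n$ counts, each with noise $\sigma$, then need $O(kwf_{\max}/\sigma^2)+\Ot(1+\sqrt k\,w/\sigma)$ samples.
The corresponding bound in terms of the trace has $f$ in place of $f_{\max}$, which can be $n/k$ times larger.

\textbf{Laplace noise.}
\textsc{FastCliqueDP} outputs $f+\mathrm{Lap}(S)$ for a data-dependent scale $S$.
We can write $\mathrm{Lap}(S)=S\sqrt{2E}\,Z$ with $E$ a standard exponential variable, since both sides have characteristic function $1/(1+S^2u^2)$.
Theorem~\ref{thm:privacy} allows the unreleased scale $\sigma=S\sqrt{2E}$.
Given an upper bound on $f$ that is tight up to a constant, we can thus reproduce the output distribution of \textsc{FastCliqueDP} up to $\delta$ without counting exactly.
With probability $0.9$ this takes $O(wf/S^2)+\Ot(1+w/S)$ samples.

When a relative error $\alpha$ is acceptable, fewer samples may suffice.

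\begin{theorem}\label{thm:count}
Let $M(G)=f+W$ be an $(\eps,\delta_0)$-DP mechanism for the $k$-clique count, where the law of $W$ may depend on $G$.
For $\alpha\in(0,1)$ and $\delta\le0.01$, there is an $(\eps,\delta_0+(1+e^\eps)\delta)$-DP algorithm that draws $W$ once and otherwise accesses $G$ only by testing candidates of the shadow.
Suppose $f\ge1$, and condition on any value of $W$ with $|W|\le f/2$.
With probability at least $0.9$, the error is at most $|W|+6\alpha f$ and the number of candidates tested is
\[
O\Big(\frac{w}{\alpha^2f}\Big)+\Ot\Big(\frac{w}{\alpha f}\Big).
\]
\end{theorem}

\begin{proof}
\textbf{An ideal algorithm.}
Let $\theta=f+W$, $J=\lceil\log_2(4n^k)\rceil$, $U_j=2^{-j}n^k$ and $\kappa=\sqrt{2\ln(100(J+1))}$.
For $j=0,1,\ldots$, draw $y_j=\theta+U_jZ_j/(8\kappa)$, and stop when $y_j\ge U_j$ or $j=J$.
Output $\theta+\alpha U_jZ$ for the final $j$.
This is a post-processing of $M(G)$, so it is $(\eps,\delta_0)$-DP.

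With probability at least $0.98$, all $|Z_j|\le\kappa$ and $|Z|\le3$.
Then $|y_j-\theta|\le U_j/8$, so the test succeeds if $U_j\le8\theta/9$ and fails if $U_j>8\theta/7$.
If $f\ge1$ and $|W|\le f/2$, the final $U_j$ therefore lies in $[2f/9,2f]$.
The error is at most $|W|+6\alpha f$.

\textbf{Implementation.}
First compute, without privacy, a number $\Lambda$ that lies in $[f,2f]$ with probability at least $1-\delta/2$.
To do so, sample until $O(\log(1/\delta))$ cliques have appeared \cite{dklr00}, and enumerate if this takes more than $w$ samples.
For $f\ge1$ the cost is $\Ot(w/f)$ with probability at least $0.99$.

Each of the at most $J+2$ Gaussian draws has the form $W+(f+\sigma Z)$.
Produce $f+\sigma Z$ by Corollary~\ref{cor:vector}, with $\psi=1$, $\eta=1$ and distance $\delta/(2(J+2))$.
For every $G$ and $W$, this execution can be coupled to agree with the ideal one with probability at least $1-\delta$.
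Privacy follows as in Theorem~\ref{thm:privacy}.
On the events above, the search uses scales $\sigma=\Omega(f/\kappa)$ and costs $\Ot(w/f)$.
The last draw uses $\sigma=\Theta(\alpha f)$, which gives the stated bound.
\end{proof}

For comparison, the approximate-query theorem in \cite{nmv26} turns a count with relative error $\alpha'$ into noise of order $\alpha'f/\eps$.
Keeping this noise below $\alpha f$ requires $\alpha'=O(\eps\alpha)$.
The usual sample bound for that accuracy is of order $w/(\eps^2\alpha^2f)$.

\section{Lower bound}

A \emph{sample-only algorithm} receives $b$ draws from an unknown $(\lambda,B)$-sampler and outputs $Y\in\R^d$.
It is \emph{$(\eps,\delta)$-private for sensitivity $\Delta$} if its output laws satisfy the DP inequality for any two such samplers whose means are within distance $\Delta$.
The algorithm of Corollary~\ref{cor:gauss} is of this kind.
The following bound holds for all such algorithms, whether or not their output is Gaussian or unbiased.

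\begin{theorem}\label{thm:lower}
Let $\eps\le1$, $\delta\le\eps/100$ and $B^2\ge4\lambda>0$.
For every sample-only algorithm that is $(\eps,\delta)$-private for sensitivity $\Delta\ge0$, there is a $(\lambda,B)$-sampler on which
\[
\frac1d\,\E\|Y-\mu\|^2=\Omega\Big(\frac{\Delta^2}{\eps^2}+\frac{\lambda}{b}+\frac{\min(B^2,\lambda d)}{b^2\ln(2d)}\Big).
\]
\end{theorem}

\begin{proof}
Let $Y_\mu$ be the output when the sampler is the point mass at $\mu$.
We prove each of the three bounds for some $Y_\mu$.
If $Y$ is the output on any $(\lambda,B)$-sampler with the same mean $\mu$, privacy gives
\begin{equation}\label{eq:transfer}
\Pr[Y\in S]\le e\Pr[Y_\mu\in S]+0.01.
\end{equation}

\textbf{The first term.}
Choose $\mu$ uniformly from $\{-r,r\}^d$, with $r=\lceil1/\eps\rceil\Delta/2$.
Flipping one coordinate takes at most $2/\eps$ steps of length $\Delta$.
By group privacy, the two means $\mu,\mu'$ satisfy $\Pr[Y_\mu\in S]\le e^2(\Pr[Y_{\mu'}\in S]+0.02)$.
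Hence each coordinate of $Y_\mu$ fails to have the correct sign with probability at least $0.05$.
The mean squared error is at least $0.05\,dr^2$.

\textbf{The second term.}
Use the same prior with $r=\sqrt{\lambda/b}/10$, and fix a coordinate $j$.
Let the sampler take values $\pm\sqrt\lambda$ in coordinate $j$, with mean $\mu_j$, and equal $\mu$ in the other coordinates.
This is a $(\lambda,B)$-sampler.
The two signs of $\mu_j$ correspond to coins with probabilities $\frac12\pm\frac1{20\sqrt b}$.
By Pinsker's inequality, $b$ tosses of these coins are $0.11$-close.
So $Y_j$ fails to have the correct sign with probability at least $0.44$.
By \eqref{eq:transfer}, the same happens for $Y_\mu$ with probability at least $0.15$.
Summing over $j$ gives $0.15\,dr^2$.

\textbf{The third term.}
Let $D=\lfloor\min(d,B^2/\lambda)\rfloor$.
If $D\le C_0b$ for a large constant $C_0$, the second term dominates.
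So assume $D>C_0b$.
Choose $\mu$ uniformly from a large cube, and fix a block $J$ of $D$ coordinates.
Put $s=\sqrt\lambda/4$ and $M=100D^2$.
Let $G_1,\ldots,G_M$ be independent $\Nor(0,s^2I)$ vectors supported on $J$, with average $\bar G$, and let $V_i=G_i-\bar G$.
The sampler returns $\mu+V_i$ for a uniform index $i$.
Its mean is exactly $\mu$.
By standard Gaussian norm bounds, with probability at least $0.99$ we have $\max_i\|V_i\|\le2s\sqrt D\le B$ and $\frac1M\sum_iV_iV_i^\top\preceq4s^2I$.
It is then a $(\lambda,B)$-sampler.

We first show that the output cannot correlate strongly with any $V_i$.
Let $\kappa=\sqrt{2\ln(1000M)}$, and consider the event
\begin{equation}\label{eq:notrace}
\ip{Y-\mu}{V_i}\le s\kappa\,\|(Y-\mu)_J\|\qquad\text{for all }i\le M.
\end{equation}
The pair $(\mu,Y_\mu)$ is independent of the $V_i$.
So \eqref{eq:notrace} fails for $Y_\mu$ with probability at most $Me^{-\kappa^2/2}=0.001$.
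Applying \eqref{eq:transfer} given $\mu$ and the $V_i$, it fails for $Y$ with probability at most $0.001e+0.01+0.01<0.03$.

We next show that the output does correlate with the sample.
With probability at least $0.99$ the $b$ sampled indices are distinct.
Given distinct indices, let $\bar V$ be the average of the sampled $V_i$.
It has law $\Nor(0,s^2(1/b-1/M)I)$ on $J$, and it is independent of the sampled deviations $V_i-\bar V$.
The algorithm sees only these deviations and the sample mean $\bar X=\mu+\bar V$.
As the cube grows, the joint law of $(\bar X,\bar V,\text{deviations})$ approaches a product law in total variation.
For a large enough cube, symmetry of $\bar V$ therefore gives $\ip{Y-\bar X}{\bar V}\ge0$ with probability at least $0.49$.
Also $\|\bar V\|^2\ge s^2D/(2b)$ with probability at least $0.99$.

With probability at least $0.44$, these events and \eqref{eq:notrace} all hold.
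Averaging \eqref{eq:notrace} over the sampled indices then gives
\[
s\kappa\,\|(Y-\mu)_J\|\ge\ip{Y-\mu}{\bar V}=\ip{Y-\bar X}{\bar V}+\|\bar V\|^2\ge\frac{s^2D}{2b}.
\]
By \eqref{eq:transfer} again, $\|(Y_\mu-\mu)_J\|\ge sD/(2b\kappa)$ with probability at least $(0.44-0.02)/e>0.15$.
The law of $(\mu,Y_\mu)$ does not depend on $J$.
Summing over $\lfloor d/D\rfloor$ disjoint blocks gives mean squared error $\Omega(d\lambda D/(b^2\kappa^2))$, and $\kappa^2=O(\ln(2d))$.
\end{proof}

\textbf{Remark.}
To compare with Corollary~\ref{cor:gauss} in mean squared error, run it with $\eta=1$ and with $\min(\delta/9,b^{-2})$ in place of $\delta$.
Project its output onto the ball of radius $B+\sigma(\sqrt d+\sqrt{2L})$ around $x_0$.
This at most doubles the bound on the distance to the Gaussian, so the algorithm is $(\eps,\delta)$-private.
Its mean squared error is $O(d\sigma^2)$.
If $B^2\le\lambda d$, the term $B^2/b^2$ in $\sigma^2$ is matched by the third term of Theorem~\ref{thm:lower}.
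If $B^2\le\lambda b$, it is matched by the second.
In both cases the bounds agree up to logarithmic factors.

\section{Conclusions}

For bounded unbiased samplers, approximation error need not be hidden under larger noise.
It can be reshaped into the Gaussian noise that a private mechanism would add anyway, at a cost that does not involve $\eps$.
This lets the Tur\'an shadow and other data-dependent samplers be used inside private mechanisms with no stability analysis of the sampler.

Some restriction on the tails is needed for simulation with polylogarithmic dependence on $1/\delta$ \cite{ccdr26}.
Our lower bound does not cover algorithms that also inspect the graph, or all values of $B$.
We have not optimized the constant $C$ or the factor $L^4/\eta^3$ in \eqref{eq:cond}, and both will matter in an implementation.

\begin{thebibliography}{99}
\small
\bibitem{bfgm24} J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.
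\bibitem{bgmz23} J. Blocki, E. Grigorescu, T. Mukherjee, and S. Zhou. How to make your approximation algorithm private: A black-box differentially-private transformation for tunable approximation algorithms of functions with low sensitivity. arXiv:2210.03831, 2022.
\bibitem{bdgms22} M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, and J. Sarathy. Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. In \emph{FORC}, 2022.
\bibitem{buv14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{ccdr26} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{dklr00} P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. \emph{SIAM Journal on Computing}, 2000.
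\bibitem{dnr23} A. Das, D. Nagaraj, and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. In \emph{COLT}, 2023.
\bibitem{dr14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.
\bibitem{dssuv15} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem{fimnsw06} J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, and R. Wright. Secure multiparty computation of approximations. \emph{ACM Transactions on Algorithms}, 2006.
\bibitem{huber17} M. Huber. A Bernoulli mean estimate with known relative error distribution. \emph{Random Structures \& Algorithms}, 2017.
\bibitem{js17} S. Jain and C. Seshadhri. A fast and provable method for estimating clique counts using Tur\'an's theorem. In \emph{WWW}, 2017.
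\bibitem{js20} S. Jain and C. Seshadhri. Provably and efficiently approximating near-cliques using the Tur\'an shadow: PEANUTS. In \emph{WWW}, 2020.
\bibitem{lbp24} M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
\bibitem{np05} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15(1A):93--115, 2005.
\bibitem{nhsv23} D. Nguyen, M. Halappanavar, V. Srinivasan, and A. Vullikanti. Faster approximate subgraph counts with privacy. In \emph{NeurIPS}, 2023.
\bibitem{nmv26} D. Nguyen, R. Mishra, and A. Vullikanti. Scalable $k$-clique estimation with differential privacy. arXiv preprint, June 2026.
\bibitem{nrs07} K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem{pinelis94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
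\bibitem{tetek22} J. T\v{e}tek. Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695, 2022.
\bibitem{tropp15} J. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
\bibitem{vzt16} S. Vollmer, K. Zygalakis, and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{Journal of Machine Learning Research}, 2016.
\bibitem{wagner87} W. Wagner. Unbiased Monte Carlo evaluation of certain functional integrals. \emph{Journal of Computational Physics}, 1987.
\bibitem{woodruff11} D. Woodruff. Near-optimal private approximation protocols via a black box transformation. In \emph{STOC}, 2011.
\bibitem{zhang15} J. Zhang, G. Cormode, C. Procopiuc, D. Srivastava, and X. Xiao. Private release of graph statistics using ladder functions. In \emph{SIGMOD}, 2015.
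\end{thebibliography}

\end{document}
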